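Claude

*Autonomous unpublished manuscript*

Statistics

# Minimax prediction without mixing in a spatial linear model with Gaussian curves and their derivatives

*Prédiction minimax sans mélange dans un modèle linéaire spatial avec courbes gaussiennes et leurs dérivées*

**Abstract.** A scalar response depends linearly on a curve and its derivative, and its regression value is to be predicted just outside the sampling region. The curves form a stationary Gaussian field or, more generally, a stationary sub-Gaussian field with bounded marginal densities. The errors are conditionally centered, with bounded covariance operator. Neither mixing nor ergodicity is assumed. We prove a dimension-free inequality: with exponentially high probability, the Gram operator of a block of sites is dominated by the regularized Gram operator of its next $T$ translates, whenever the normalized log-determinant of the latter is at most $T$. This gives the exact order of the minimax risk for bounded slopes, convex regions, nearby sites and regular eigenvalue bounds, from polynomial to geometric. One predictor attains it without knowing these bounds. For the cube $\{1,\dots,n\}^d$ and geometric eigenvalues, the order is $(\log n)^2/n^d$ next to the middle of a face and $(\log n)^{2d}/n^d$ at a corner, whereas stationarity alone cannot give better than $1/n$.

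**Résumé.** Pour un champ gaussien stationnaire de courbes, sans hypothèse de mélange, nous déterminons la vitesse minimax de prédiction près d'une région convexe. Les pentes sont bornées, les erreurs sont conditionnellement centrées et de covariance bornée, et les valeurs propres ont une majoration régulière, au plus géométrique.

## Version française abrégée

Le Théorème 3.1 compare l'opérateur de Gram d'un bloc de sites à ceux de ses translatés, avec une constante indépendante de la covariance spatiale. Le Théorème 3.2 en déduit une borne de risque pour tout plan d'échantillonnage fini. Sous les Hypothèses 3.1–3.4, le Théorème 3.3 montre que cette borne est optimale près d'une région convexe. Le Corollaire 3.1 explicite les vitesses pour le cube.

## 1. Introduction

Linear regression on a curve is well understood for independent observations, where the optimal prediction rates are known [8]. Mas and Pumo [12] added the derivative of the curve as a second regressor. Bouka, Dabo-Niang and Nkiet [5] studied the spatial version

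$$Y_{\mathbf i}=\langle\beta,X_{\mathbf i}\rangle_E+\langle\gamma,X'_{\mathbf i}\rangle_F+\epsilon_{\mathbf i},\qquad \mathbf i\in\mathbb Z^d,\tag{1}$$

where $F=L^2[0,1]$ and $E$ is the Sobolev space $H^1[0,1]$. They observe $\mathcal I_n=\{1,\dots,n\}^d$ and predict at a non-visited site $\mathbf j\in\mathcal I_{n+1}\setminus\mathcal I_n$. For bounded, polynomially mixing curves with geometrically decreasing eigenvalues, their bound on the mean squared error is no better than $n^{-d/2}\log n$, whatever the tuning.

Later work on the spatial problem [6,7] also relies on mixing, as does related work on kernel regression [3,18]. The prediction theorem of [6] further assumes a separable covariance and a site whose distance to the sample tends to infinity. Other results exploit an autoregressive or causal structure [13,17,20].

We ask how well one can predict at these sites when nothing is known about the spatial correlation of the curves. For arbitrary stationary fields the minimax risk is at least of order $1/n$ (Remark 3.1). We show that Gaussian fields behave quite differently. With geometric eigenvalues, the risk is $n^{-d}$ up to logarithmic factors, uniformly over all stationary covariances, even though the empirical covariance operator need not be consistent. We find these factors exactly, and they depend on the position of the site. With polynomial eigenvalues and $d=2$, the rate for independent data is attained next to the middle of a side and is unattainable at a corner.

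The main tool is Theorem 3.1. To our knowledge, that theorem and these rates are new. Several ingredients are borrowed:

- determinants of prediction error covariances come from classical prediction theory [19];
- Gaussian smoothing as a way of making a quadratic inequality uniform follows [14,15];
- averaging over windows under stationarity appears in [10];
- the log-determinant potential comes from [1,11];
- the comparison of caps with Macbeath regions is standard in convex geometry [2].

Section 2 defines the predictor, Section 3 states the assumptions and results, and Section 4 contains the proofs.

## 2. Estimation and prediction

Let $D:E\to F$ be differentiation and put $b=\beta+D^*\gamma$. Dropping the subscript $E$, model (1) reads $Y_{\mathbf i}=\langle b,X_{\mathbf i}\rangle+\epsilon_{\mathbf i}$, with $\|b\|\le\|\beta\|_E+\|\gamma\|_F$. The data depend on $(\beta,\gamma)$ only through $b$, so we do not try to separate the two slopes.

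Let $\mathcal I\subset\mathbb Z^d$ be finite and $\mathbf j\notin\mathcal I$. We observe $(X_{\mathbf i},Y_{\mathbf i})_{\mathbf i\in\mathcal I}$ and $X_{\mathbf j}$. As in [5], the risk of a predictor $\widetilde Y$ is

$$\mathcal R(\widetilde Y)=\mathbb E\big[(\widetilde Y-Y^*_{\mathbf j})^2\big],\qquad Y^*_{\mathbf j}=\langle b,X_{\mathbf j}\rangle .$$

For a finite set $S$, let $G(S)=\sum_{\mathbf i\in S}X_{\mathbf i}\otimes X_{\mathbf i}$. The ridge predictor based on $S\subset\mathcal I$ is

$$\widehat Y(S,\mu)=\Big\langle(\mu I+G(S))^{-1}\sum_{\mathbf i\in S}Y_{\mathbf i}X_{\mathbf i},\,X_{\mathbf j}\Big\rangle .$$

A *chain of size $m$ and length $T\ge1$* consists of a set $B\subset\mathbb Z^d$ with $m$ elements and a vector $v\in\mathbb Z^d$ such that

$$\mathbf j+av+B-B\subset\mathcal I,\qquad a=1,\dots,2T.\tag{2}$$

Since $\mathbf j\notin\mathcal I$, the sets $B+av$, $1\le a\le 2T$, are disjoint. The *windows* of the chain are the $mT$ subsets of $\mathcal I$ given by

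$$S_{x,a}=\bigcup_{l=1}^a(\mathbf j+lv+B-x),\qquad x\in B,\quad T\le a<2T .$$

Let $T(m)$ be the greatest length of a chain of size $m$, or $0$ if there is none. It is nonincreasing in $m$, and $2mT(m)\le|\mathcal I|$.

For each $m\in\{1,2,4,\dots\}$ with $T=T(m)\ge1+\log m$, fix a chain of size $m$ and length $T$, and put

$$\widehat Y_m=\frac1{mT}\sum_{x,a}\widehat Y(S_{x,a},T).$$

Such an $m$ is *accepted* if $\log\det(I+G(S_{x,a})/T)\le T$ for all its windows. Our predictor $\widehat Y$ is $\widehat Y_m$ for the largest accepted $m$, and is $0$ if none is accepted. It uses only the data and the positions of the sites.

## 3. Assumptions and results

**Assumption 3.1.** The field $(X_{\mathbf i})$ is centered and strictly stationary, with $\mathbb E\|X_{\mathbf i}\|^2<\infty$.

Write $\Gamma=\mathbb E(X_{\mathbf i}\otimes X_{\mathbf i})$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\mathcal L$ be the linear span of the variables $\langle u,X_{\mathbf i}\rangle$, $u\in E$, $\mathbf i\in\mathbb Z^d$.

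**Assumption 3.2.** There is $L\ge1$ such that:

(a) $\mathbb Ee^{\xi}\le\exp(L^2\,\mathbb E\xi^2/2)$ for all $\xi\in\mathcal L$;

(b) any $k$ elements of $\mathcal L$ that are orthonormal in $L^2(\mathbb P)$ have a joint density bounded by $L^k$.

**Assumption 3.3.** Conditionally on the whole field $X$, the errors are centered and $\mathbb E[(\sum w_{\mathbf i}\epsilon_{\mathbf i})^2\mid X]\le\sigma^2\sum w_{\mathbf i}^2$ for every finitely supported $w$.

Every centered Gaussian field satisfies Assumption 3.2 with $L=1$. The assumption also holds for linear fields $X_{\mathbf i}=\sum_{\mathbf k,l}\zeta_{\mathbf i-\mathbf k,l}\,\varphi_{\mathbf k,l}$, where $\sum\|\varphi_{\mathbf k,l}\|^2<\infty$ and the $\zeta$'s are i.i.d., centered and sub-Gaussian with a bounded density. Indeed, a $k$-dimensional orthogonal projection of independent variables with densities at most $M$ has density at most $(CM)^k$ [16, Theorem 1.1], and this bound passes to weak limits. These examples include bounded fields and long-memory fields.

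Assumption 3.3 holds for centered stationary errors that are independent of $X$ and have a bounded spectral density. Our assumptions neither imply nor follow from those of [5].

The first result says that a new block of sites is very unlikely to reveal a direction that its translates have missed.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, there is a constant $A$, depending only on $L$, with the following property. Let $B\subset\mathbb Z^d$ be finite, $v\in\mathbb Z^d$, $T\ge1$ an integer and $\mu>0$. Put $Q=\sum_{a=1}^TG(B+av)$. Outside an event of probability at most $3e^{-2T}$, the inequality $\log\det(I+Q/\mu)\le T$ implies*

$$G(B)\preceq A(\mu I+Q)\qquad\text{and}\qquad \operatorname{tr}\big[(\mu I+Q)^{-1}G(B)\big]\le AT.\tag{3}$$

We make no attempt to optimize $A$. Put $\mathcal H_\Gamma(\lambda)=\sum_k\log(1+\lambda_k/\lambda)$. The next theorem applies to any finite design.

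**Theorem 3.2.** *Under Assumptions 3.1–3.3, for every integer $m\ge1$ with $T(m)\ge12L^2\{1+\log m+\mathcal H_\Gamma(1/m)\}$,*

$$\mathcal R(\widehat Y)\le C\,(1+\operatorname{tr}\Gamma)\,\frac{\|b\|^2+\sigma^2}{m},$$

*where $C$ depends only on $L$.*

We now turn to optimality. Fix $L\ge1$, $\sigma>0$ and a positive, nonincreasing, summable sequence $(\bar\lambda_k)$. Let $\mathcal P$ be the class of models satisfying Assumptions 3.1–3.3 with $\|b\|\le1$ and $\lambda_k\le\bar\lambda_k$ for all $k$. Put

$$\mathcal R^*=\inf_{\widetilde Y}\sup_{\mathcal P}\mathcal R(\widetilde Y),\qquad \mathcal H(\lambda)=\sum_k\log(1+\bar\lambda_k/\lambda).$$

**Assumption 3.4.** For some $c_0>0$ and all small $\lambda$, $\ \max_k k\min\{k,\log(\bar\lambda_k/\lambda)\}\ge c_0\mathcal H(\lambda)$.

If $\bar\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$, then $\mathcal H(\lambda)\asymp\lambda^{-1/\alpha}$, and the assumption follows by taking the largest $k$ with $\bar\lambda_k\ge e\lambda$. If $\bar\lambda_k\asymp r^{k^s}$ with $0<r<1$ and $0<s\le1$, then $\mathcal H(\lambda)\asymp\log^{1+1/s}(1/\lambda)$, and one takes the largest $k$ with $\bar\lambda_k\ge\sqrt\lambda$. The assumption is used only for the lower bound.

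Fix a convex body $K\subset\mathbb R^d$ and an interior point $o$. Suppose that

$$(n\operatorname{int}K)\cap\mathbb Z^d\subset\mathcal I\subset nK\cap\mathbb Z^d,\qquad h:=\operatorname{dist}(\mathbf j,nK)\ge1 .$$

Let $y$ be the point of $K$ nearest to $\mathbf j/n$. For $0<t\le1$, put

$$x_t=y+t(o-y),\qquad M_t=(K-x_t)\cap(x_t-K),\qquad V(t)=n^d\operatorname{vol}(M_t).$$

Thus $x_t+M_t$ is the Macbeath region of $K$ at $x_t$. For large $n$, let $\rho_n$ be a solution of

$$\rho_n\,V\big(1/\mathcal H(\rho_n)\big)=1,\qquad \mathcal H(\rho_n)\ge4.\tag{4}$$

A solution exists, and any two are within a factor $2^d$ (Section 4.3).

**Theorem 3.3.** *Under Assumption 3.4, there are positive constants $c,C,n_0$, depending only on $K,o,L,\sigma$ and $(\bar\lambda_k)$, such that for $n\ge n_0$ and every site with $1\le h\le cn/\mathcal H(\rho_n)$,*

$$c\rho_n\le\mathcal R^*\le\sup_{\mathcal P}\mathcal R(\widehat Y)\le C\rho_n .$$

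*The lower bound already holds over Gaussian fields with i.i.d. Gaussian errors.*

For the design of [5], every site can be treated.

**Corollary 3.1.** *Let $\mathcal I=\mathcal I_n$, $\mathbf j\in\mathcal I_{n+1}\setminus\mathcal I_n$ and $\delta_l=\min\{j_l,(n-j_l)_+\}$. As $n\to\infty$, the following orders hold uniformly in $\mathbf j$ and are attained by $\widehat Y$.*

(i) *If $\bar\lambda_k\asymp r^k$ with $0<r<1$, then*

$$\mathcal R^*\asymp\prod_{l=1}^d\Big(\delta_l+\frac n{(\log n)^2}\Big)^{-1}.$$

*The ordinary ridge predictor $\widehat Y(\mathcal I_n,1)$ also attains this order.*

(ii) *If $\bar\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$, then $\mathcal R^*\asymp t_n^\alpha+n^{-\alpha}$, where $t_n>0$ solves $t^\alpha\prod_l(\delta_l+nt)=1$.*

Suppose, for example, that $\kappa\ge1$ coordinates of $\mathbf j$ equal $n+1$ and the others lie in $[n/4,3n/4]$. The two rates become

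$$\frac{(\log n)^{2\kappa}}{n^d}\qquad\text{and}\qquad n^{-d\alpha/(\alpha+\kappa)}+n^{-\alpha}.$$

For $\kappa=1$ and $d\le\alpha+1$, the second is the rate for $n^d$ independent observations [8]. For $\kappa\ge2$ it is polynomially slower. When $K$ is a ball, $V(t)\asymp n^dt^{(d+1)/2}$, so $(d+1)/2$ plays the role of $\kappa$ in Theorem 3.3.

**Remark 3.1.** Assumption 3.2 cannot be replaced by boundedness. Suppose $j_1=n+1$. Let $e$ be a unit vector, $\xi$ a random sign and $U$ an independent uniform residue modulo $n+1$. The field $X_{\mathbf i}=\xi\,\mathbf 1\{i_1\equiv U\}\,e$ is stationary, bounded and of rank one. With probability $1/(n+1)$, all sampled curves vanish while $X_{\mathbf j}=\pm e$. The slopes $e$ and $-e$ are then indistinguishable, so the minimax risk is at least $1/(n+1)$.

## 4. Proofs

The letters $c,C$ denote positive constants that may change from line to line. In Sections 4.1 and 4.2 they depend only on $L$.

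### 4.1. Proof of Theorem 3.1

**Lemma 4.1.** *Let $\xi$ be a finite vector with coordinates in $\mathcal L$ and covariance matrix $\Sigma$. Then:*

(i) *$\mathbb E\exp\{|\xi|^2/(4L^2\tau)\}\le\exp\{\operatorname{tr}\Sigma/(2\tau)\}$ whenever $\tau>0$ and $\Sigma\preceq\tau I$;*

(ii) *$\mathbb E\exp(-4\pi L^2|\xi|^2)\le\det(I+\Sigma)^{-1/2}$.*

*Proof.* (i) Write $e^{s|\xi|^2/2}=\mathbb E_g\,e^{\sqrt s\,g\cdot\xi}$, with $g$ standard Gaussian and $s=1/(2L^2\tau)$. Assumption 3.2(a) bounds the expectation by $\det(I-\Sigma/(2\tau))^{-1/2}$. Now use $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$.

(ii) Write $|\xi|^2=\sum s_lz_l^2$, where the $s_l$ are the positive eigenvalues of $\Sigma$ and the $z_l\in\mathcal L$ are orthonormal. If $s_l>1$, put $s'_l=s_l$. Otherwise let $s'_l$ be a Bernoulli variable with mean $s_l$, independent of everything else. Assumption 3.2(b) gives

$$\mathbb E\Big[\exp\Big(-4\pi L^2\sum s'_lz_l^2\Big)\,\Big|\,s'\Big]\le\prod_{s'_l>0}(4s'_l)^{-1/2}.$$

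By Jensen's inequality in $s'$, the left side of (ii) is at most

$$\prod_{s_l>1}(4s_l)^{-1/2}\prod_{s_l\le1}(1-s_l/2)\le\prod_l(1+s_l)^{-1/2}.\qquad\square$$

By monotone convergence, (i) extends to countably many coordinates. In particular,

$$\mathbb E\|X_{\mathbf i}\|^4\le C(\operatorname{tr}\Gamma)^2.\tag{5}$$

We first treat one direction. The idea is to add artificial white noise, at a level chosen so that each block carries a fixed amount of information.

**Lemma 4.2.** *There is $A_0=A_0(L)$ such that, for each $u\in E$,*

$$\mathbb P\big(\langle u,G(B)u\rangle>A_0\langle u,Qu\rangle\big)\le3e^{-50T}.$$

*Proof.* Put $Z_a=(\langle u,X_{\mathbf i+av}\rangle)_{\mathbf i\in B}$ and $Z=(Z_1,\dots,Z_T)$, and let $\Sigma$ be the covariance matrix of $Z$. The event in question is $\{|Z_0|^2>A_0|Z|^2\}$. If $\Sigma=0$, then $Z_0=0$ almost surely by stationarity. Otherwise we may rescale $u$ so that

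$$\log\det(I+\Sigma)=200T .$$

Let $\widetilde Z_a$ be $Z_a$ plus a standard Gaussian vector, these vectors being independent of each other and of $X$. Let $\Delta_a$ be the error covariance of the best linear predictor of $\widetilde Z_0$ from $\widetilde Z_1,\dots,\widetilde Z_a$. The matrices $\Delta_a$ decrease with $a$. Orthogonalizing $\widetilde Z_T,\dots,\widetilde Z_1$ in turn and using stationarity, we obtain

$$\det(I+\Sigma)=\prod_{a=0}^{T-1}\det\Delta_a .$$

Hence $\det\Delta_T\le\tau:=e^{200}$.

Let $W$ be the deterministic matrix of the predictor for $a=T$, and put $\eta=Z_0-WZ$. Then

$$\Delta_T=I+WW^\top+\operatorname{Cov}(\eta).$$

Since $\operatorname{tr}M\le\det(I+M)$ for $M\succeq0$, both $\|W\|^2$ and $\mathbb E|\eta|^2$ are at most $\tau$. Lemma 4.1 and Markov's inequality give

$$\mathbb P(|\eta|^2>200L^2\tau T)\le e^{1/2-50T},\qquad \mathbb P(4\pi L^2|Z|^2<50T)\le e^{-50T}.$$

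Outside these two events,

$$|Z_0|^2\le2\tau|Z|^2+2|\eta|^2\le2\tau(1+16\pi L^4)|Z|^2.\qquad\square$$

**Proof of Theorem 3.1.** Suppose first that the curves lie in a space of finite dimension $p$, with standard Gaussian measure $\nu_0$. Consider the random set

$$\mathcal B=\{u:\langle u,G(B)u\rangle>A_0\langle u,Qu\rangle\}.$$

By Lemma 4.2, Fubini's theorem and Markov's inequality, $\nu_0(\mathcal B)\le e^{-48T}$ with probability at least $1-3e^{-2T}$. Fix such a realization. Put $M=I+Q/\mu$ and suppose that $\log\det M\le T$.

Take any $u$ with $\langle u,Mu\rangle=T$, and let $U$ have law $\nu=\mathcal N(u,M^{-1})$. We need three estimates under $\nu$.

First,

$$\mathrm{KL}(\nu,\nu_0)=\tfrac12\big(\|u\|^2+\operatorname{tr}M^{-1}-p+\log\det M\big)\le T.$$

The entropy inequality $\nu(\mathcal B)\log(1/\nu_0(\mathcal B))\le\mathrm{KL}(\nu,\nu_0)+\log2$ therefore gives $\nu(\mathcal B)<1/24$.

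Second, since $x/(1+x)\le\log(1+x)$,

$$\mathbb E_\nu\langle U,QU\rangle=\langle u,Qu\rangle+\operatorname{tr}(M^{-1}Q)\le2\mu T.$$

Thus $\langle U,QU\rangle>48\mu T$ with probability at most $1/24$.

Third, $\langle U,G(B)U\rangle$ is a sum of squares of Gaussian variables, with mean

$$q=\langle u,G(B)u\rangle+\operatorname{tr}(M^{-1}G(B)).$$

Its second moment is at most $3q^2$, by Minkowski's inequality. By the Paley–Zygmund inequality, it is at least $q/2$ with probability at least $1/12$.

Hence some $U\notin\mathcal B$ satisfies both $\langle U,QU\rangle\le48\mu T$ and $\langle U,G(B)U\rangle\ge q/2$. It follows that $q\le96A_0\mu T$. Since $u$ was arbitrary on its ellipsoid, both parts of (3) hold with $A=96A_0$.

In general, project the curves on the first $p$ vectors of an orthonormal basis. The log-determinant does not increase, and the projected Gram operators converge in trace norm. If the implication fails in $E$, it therefore fails for all large $p$. Fatou's lemma completes the proof. $\square$

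### 4.2. Proof of Theorem 3.2

**Lemma 4.3.** *If $\mu\ge\lambda|S|>0$ and $z\ge0$, then*

$$\mathbb P\big(\log\det(I+G(S)/\mu)>4L^2\{\mathcal H_\Gamma(\lambda)+z\}\big)\le e^{-z}.$$

*Proof.* Let $\hat\lambda_k$ be the diagonal entries of $G(S)/|S|$ in an eigenbasis of $\Gamma$. Hadamard's inequality and the concavity of the logarithm bound the log-determinant by

$$\sum_k\log(1+\hat\lambda_k/\lambda)\le\mathcal H_\Gamma(\lambda)+\Xi,\qquad \Xi=\frac1{|S|}\sum_{\mathbf i\in S}\|(\Gamma+\lambda I)^{-1/2}X_{\mathbf i}\|^2 .$$

Jensen's inequality and Lemma 4.1(i) with $\tau=1$ give $\mathbb Ee^{\Xi/(4L^2)}\le e^{\mathcal H_\Gamma(\lambda)/2}$. Now apply Markov's inequality. $\square$

Let $\mu\ge1$ and $J_S=\mu I+G(S)$. We have

$$\widehat Y(S,\mu)-Y^*_{\mathbf j}=-\mu\langle b,J_S^{-1}X_{\mathbf j}\rangle+\sum_{\mathbf i\in S}\epsilon_{\mathbf i}\langle X_{\mathbf i},J_S^{-1}X_{\mathbf j}\rangle .$$

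By Assumption 3.3, the risk given $X$ is at most

$$\operatorname{err}(S):=\mu^2\langle b,J_S^{-1}X_{\mathbf j}\rangle^2+\sigma^2\langle X_{\mathbf j},J_S^{-1}X_{\mathbf j}\rangle\le(\|b\|^2+\sigma^2)\|X_{\mathbf j}\|^2.\tag{6}$$

**Lemma 4.4.** *Take a chain of size $m$ and length $T$, and $\mu\ge1$. Let $\overline{\operatorname{err}}$ be the average of $\operatorname{err}(S)$ over its windows. Let $\mathcal E$ be the event that $\log\det(I+G(S)/\mu)\le T$ for every window $S$. Then*

$$\mathbb E[\overline{\operatorname{err}}\,\mathbf 1_{\mathcal E}]\le C\Big\{\frac{\mu\|b\|^2}{mT}+\frac{\sigma^2}m+(\|b\|^2+\sigma^2)e^{-T}\operatorname{tr}\Gamma\Big\}.$$

*Proof.* Put $G_a=G(B-av)$, $J_a=\mu I+G_1+\dots+G_a$ and $H_a=\log\det(J_a/\mu)$.

In the term indexed by $(x,a)$, bound $\mathbf 1_{\mathcal E}$ by the indicator of the condition on that window alone. Then translate all sites by $x-\mathbf j-(a+1)v$. The window becomes $\bigcup_{l=1}^a(B-lv)$ and the target becomes $x-(a+1)v$. Using stationarity and summing over $x$, we get

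$$mT\,\mathbb E[\overline{\operatorname{err}}\,\mathbf 1_{\mathcal E}]\le\mathbb E\sum_{a=T}^{2T-1}\mathbf 1_{\{H_a\le T\}}\Big\{\mu^2\langle b,J_a^{-1}G_{a+1}J_a^{-1}b\rangle+\sigma^2\operatorname{tr}N_a\Big\},\tag{7}$$

where $N_a=J_a^{-1/2}G_{a+1}J_a^{-1/2}$.

Call $a$ *good* if $H_a\le T$, $\|N_a\|\le A$ and $\operatorname{tr}N_a\le AT$. Apply Theorem 3.1 to the block $B-(a+1)v$. Its operator $Q$ is $G_{a+1-T}+\dots+G_a$, so $\mu I+Q\preceq J_a$. Hence the probability that $H_a\le T$ and $a$ is not good is at most $3e^{-2T}$.

Each summand of (7) is at most $(\|b\|^2+\sigma^2)\operatorname{tr}G_{a+1}$. By (5) and the Cauchy–Schwarz inequality, the indices that are not good contribute at most $CmT(\|b\|^2+\sigma^2)e^{-T}\operatorname{tr}\Gamma$.

For a good index, $N_a\preceq(1+A)\{I-(I+N_a)^{-1}\}$. Therefore

$$J_a^{-1}G_{a+1}J_a^{-1}\preceq(1+A)(J_a^{-1}-J_{a+1}^{-1}),\qquad \operatorname{tr}N_a\le(1+A)(H_{a+1}-H_a).$$

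By telescoping, the terms involving $b$ sum to at most $(1+A)\mu\|b\|^2$ over the good indices. If $a^*$ is the last good index, the traces at earlier good indices sum to at most $(1+A)H_{a^*}\le(1+A)T$. The trace at $a^*$ is at most $AT$. Dividing by $mT$ gives the result. $\square$

**Proof of Theorem 3.2.** We may replace $m$ by the power of two in $(m/2,m]$, which still satisfies the hypothesis. Apply Lemma 4.3 to the $m$ windows $S_{x,2T-1}$, with $\mu=T=T(m)$, $\lambda=1/(2m)$ and $z=3\log m$. Since $\mathcal H_\Gamma(1/(2m))\le2\mathcal H_\Gamma(1/m)$, the value $m$ is accepted with probability at least $1-m^{-2}$.

The selection depends only on $X$. By (5) and (6), the event that $m$ is not accepted contributes at most $C(\|b\|^2+\sigma^2)\operatorname{tr}\Gamma/m$ to the risk.

On the complementary event, some accepted $m'\ge m$ is selected. By convexity, the risk of $\widehat Y_{m'}$ given $X$ is at most the corresponding $\overline{\operatorname{err}}$. Apply Lemma 4.4 with $\mu=T(m')$, noting that $e^{-T(m')}\le1/m'$. The contribution of $m'$ is at most $C(1+\operatorname{tr}\Gamma)(\|b\|^2+\sigma^2)/m'$. Summing over the powers of two $m'\ge m$ finishes the proof. $\square$

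### 4.3. Geometry of the sampling region

Choose $r_0>0$ such that the closed ball of center $o$ and radius $r_0$ lies in $\operatorname{int}K$. Then $M_t$ contains the centered ball of radius $r_0t$.

For $0<s\le t\le1/2$, the point $x_s$ is a convex combination of $x_t$ and $y$, with weight $s/t$ on $x_t$. The point $x_t$ is a convex combination of $x_s$ and $o$, with weight at least $1/2$ on $x_s$. Hence $M_s\supset(s/t)M_t$ and $M_t\supset M_s/2$, so that

$$2^{-d}V(s)\le V(t)\le(t/s)^dV(s),\qquad c(nt)^d\le V(t)\le Cn^d.\tag{8}$$

By (8) and continuity, equation (4) has a solution for large $n$, any two solutions are within a factor $2^d$, and $\rho_n\to0$ uniformly in $\mathbf j$.

**Lemma 4.5.** *There is $C_1$, depending only on $K$ and $o$, such that:*

(i) *if $C_1h/n\le t\le1/4$, there is a chain of length $\lfloor1/(4t)\rfloor$ and size at least $4^{-d}V(t)$;*

(ii) *if $h/n\le t\le1/4$, there is an affine function $\ell$ with $0\le\ell\le C/t$ on $\mathcal I$, $|\ell(\mathbf j)|\le C$ and*

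$$\sum_{\mathbf i\in\mathcal I}(1+\ell(\mathbf i))^{-d-1}\le CV(t).$$

*Proof.* (i) Choose $v\in\mathbb Z^d$ within distance $\sqrt d$ of $nt(o-y)$. For $1\le a\le1/(2t)$,

$$(\mathbf j+av)/n=y+at(o-y)+e_a,\qquad |e_a|\le(h+a\sqrt d)/n .$$

With $s=(2a-1)t\in(0,1)$, this point equals $(x_t+z)/2$, where $z=(1-s)y+s(o+2e_a/s)$. For $C_1$ large enough we have $|2e_a/s|\le r_0$, so $z\in\operatorname{int}K$. Consequently,

$$\mathbf j+av+\tfrac n2M_t\subset n\operatorname{int}K .$$

By averaging over translations, some translate of $\frac n4M_t$ contains at least $4^{-d}V(t)$ lattice points. Let $B$ be the set of these points. Then $B-B\subset\frac n2M_t$, which proves (2).

(ii) Let $P=\{\phi:\phi\cdot(z-x_t)\le1\text{ for all }z\in K\}$ be the polar body of $K-x_t$, and let $g$ be its centroid. Then $|g|\le1/(r_0t)$. Put

$$\ell_0(z)=1-g\cdot(z-x_t),\qquad \ell(\mathbf i)=\ell_0(\mathbf i/n).$$

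The pointwise bounds follow from $g\in P$ and $|\mathbf j/n-x_t|\le Ct$.

The Minkowski–Radon property of the centroid [4] states that $g-(\phi-g)/d\in P$ for all $\phi\in P$. For $z\in K$ and $\phi\in P$, it gives

$$1-(d+1)\ell_0(z)\le\phi\cdot(z-x_t)\le1 .$$

By the bipolar theorem, if $z\in K$, $R\ge1$ and $\ell_0(z)\le R$, then $z\in x_t+(d+1)RM_t$.

Since $nM_t$ contains a centered ball of radius $r_0$, the unit cubes centered at the sites of $\mathcal I$ with $\ell\le R$ all lie in $nx_t+CRnM_t$. There are thus at most $CR^dV(t)$ such sites. Summing over $R=1,2,4,\dots$ proves the claim. $\square$

### 4.4. Lower bounds

**Lemma 4.6.** *Let $\omega$ be an affine function on $\mathbb R^d$, and $\psi\ne0$ a real trigonometric polynomial of degree at most $q$, where $q\ge1$. Then*

$$\mathcal R^*\ge\frac{c\,\psi(\omega(\mathbf j))^2}{\sum_{\mathbf i\in\mathcal I}\psi(\omega(\mathbf i))^2+q\,\bar\lambda_{4q+4}^{-1}\int_0^{2\pi}\psi^2}.$$

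*Proof.* Put $p=2q+1$, $m=2p+2=4q+4$ and

$$\Phi(\theta)=p^{-1/2}\big(1,(\sqrt2\cos l\theta,\sqrt2\sin l\theta)_{1\le l\le q}\big)\in\mathbb R^p .$$

Identify $\mathbb R^m$ with a subspace of $E$. Let $\mathsf Z$ be an $m\times p$ matrix with i.i.d. standard Gaussian entries, and set

$$X_{\mathbf i}=\bar\lambda_m^{1/2}\,\mathsf Z\,\Phi(\omega(\mathbf i)).$$

The product $\Phi(\theta)\cdot\Phi(\theta')$ depends only on $\theta-\theta'$, and equals $1$ when $\theta=\theta'$. So $X$ is a stationary Gaussian field, with $\Gamma=\bar\lambda_mI$ on $\mathbb R^m$. Take i.i.d. $\mathcal N(0,\sigma^2)$ errors independent of $X$, and $\gamma=0$.

Give the $m$ coordinates of $b=\beta$ independent priors with density $\sqrt m\cos^2(\pi\sqrt m\,x/2)$ on $|x|\le m^{-1/2}$. Then $\|b\|\le1$, and each coordinate has prior Fisher information $\pi^2m$. Conditionally on $X$, the van Trees inequality [9] in a direction $u\in\mathbb R^m\setminus\{0\}$ states that every predictor has Bayes risk at least

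$$\frac{\langle u,X_{\mathbf j}\rangle^2}{\sigma^{-2}\sum_{\mathbf i\in\mathcal I}\langle u,X_{\mathbf i}\rangle^2+\pi^2m|u|^2}.\tag{9}$$

Write $\psi=z\cdot\Phi$, so that $|z|^2=\frac p{2\pi}\int_0^{2\pi}\psi^2$. Choose $u=\bar\lambda_m^{-1/2}\mathsf Z(\mathsf Z^\top\mathsf Z)^{-1}z$. Then $\langle u,X_{\mathbf i}\rangle=\psi(\omega(\mathbf i))$ at every site. The inverse Wishart formula $\mathbb E(\mathsf Z^\top\mathsf Z)^{-1}=I/(m-p-1)$ gives $m\,\mathbb E|u|^2=2|z|^2/\bar\lambda_m$. Apply Jensen's inequality to (9). $\square$

We next choose a polynomial that is sharply concentrated at the edge of the sample, at the price of being large on an unobserved arc.

**Lemma 4.7.** *Put $C_2=8d+12$. Let $k$ be an integer, $1\le w\le k$ and $\max\{h/n,1/(kw)\}\le t\le1/4$. Then*

$$\mathcal R^*\ge c\min\big\{\bar\lambda_{C_2k}\,e^{-C_2w},\ 1/V(t)\big\}.$$

*Proof.* Put $N=2k+1$ and

$$f(x)=\prod_{l=1}^k\Big(1-\frac x{\sin^2(\pi l/N)}\Big),\qquad\text{so that}\qquad f(\sin^2\theta)=\frac{\sin N\theta}{N\sin\theta}.$$

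Let $\theta_0=w/(2k)\le1/2$. The last identity, the bound $\sin(\pi l/N)\ge2l/N$ and Euler's products for $\sin$ and $\sinh$ give

$$\begin{aligned}
f(x)^2&\le\min\{1,(N^2x)^{-1}\} &&\text{for }0\le x\le1,\\
f(x)&\ge2/\pi &&\text{for }|x|\le N^{-2},\\
0<f(x)&\le e^{\pi N\theta_0/2}\le e^{3w} &&\text{for }-\theta_0^2\le x\le0 .
\end{aligned}\tag{10}$$

With $\ell$ from Lemma 4.5(ii) and a small constant $\varepsilon>0$, define

$$\psi(\theta)=f(\sin^2\theta-\sin^2\theta_0)^{d+1},\qquad \omega=\theta_0+\frac{\varepsilon\ell}{kw}.$$

The degree of $\psi$ is $q=2k(d+1)$, so $4q+4\le C_2k$. We use the identity $\sin^2\theta-\sin^2\theta_0=\sin(\theta-\theta_0)\sin(\theta+\theta_0)$ three times.

*At the target.* We have

$$|\sin^2\omega(\mathbf j)-\sin^2\theta_0|\le\frac{C\varepsilon}{kw}\Big(\frac wk+\frac{C\varepsilon}{kw}\Big)\le N^{-2}$$

for small $\varepsilon$. Hence $\psi(\omega(\mathbf j))\ge c$.

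*On the sample.* For $\theta_0\le\theta\le\pi/2$,

$$\sin^2\theta-\sin^2\theta_0\ge c(\theta-\theta_0)(\theta+\theta_0).\tag{11}$$

Since $tkw\ge1$, we have $\omega(\mathbf i)\in[\theta_0,1]$ on $\mathcal I$ for small $\varepsilon$. Thus $N^2(\sin^2\omega(\mathbf i)-\sin^2\theta_0)\ge c\varepsilon\ell(\mathbf i)$. By (10) and Lemma 4.5(ii), $\sum_{\mathbf i\in\mathcal I}\psi(\omega(\mathbf i))^2\le CV(t)$.

*On the circle.* By symmetry, (10) and (11),

$$\int_0^{2\pi}\psi^2\le4\theta_0e^{6(d+1)w}+C\int_0^\infty\min\{1,(ks)^{-2}\}\,ds\le\frac{Ce^{C_2w}}k .$$

Lemma 4.6 now gives the result. $\square$

### 4.5. Proofs of Theorem 3.3 and Corollary 3.1

**Proof of Theorem 3.3.** We show that, for every sufficiently small $\lambda$ with $h\mathcal H(\lambda)\le cn$,

$$c\min\Big\{\lambda,\frac1{V(1/\mathcal H(\lambda))}\Big\}\le\mathcal R^*\le\sup_{\mathcal P}\mathcal R(\widehat Y)\le C\max\Big\{\lambda,\frac1{V(1/\mathcal H(\lambda))}\Big\}.\tag{12}$$

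The theorem is the case $\lambda=\rho_n$.

*Upper bound.* Apply Lemma 4.5(i) with $t=1/(C_3\mathcal H(\lambda))$, where $C_3$ is a large constant. By (8), we obtain a chain of length at least $C_3\mathcal H(\lambda)/8$ and of size $m'\ge(4C_3)^{-d}V(1/\mathcal H(\lambda))$. Put $m=\min\{m',\lfloor1/\lambda\rfloor\}$. Since $\mathcal H(\lambda)\ge\log(\bar\lambda_1/\lambda)$,

$$1+\log m+\mathcal H_\Gamma(1/m)\le C\mathcal H(\lambda),$$

with $C$ independent of $C_3$. For $C_3$ large enough, Theorem 3.2 applies and gives the bound.

*Lower bound.* Let $k'$ attain the maximum in Assumption 3.4, and put $w'=\min\{k',\log(\bar\lambda_{k'}/\lambda)\}$. Then $k'^2\ge c_0\mathcal H(\lambda)$, so $k'$ is large. Set

$$k=\lfloor k'/C_2\rfloor,\qquad w=\max\{1,w'/(2C_2)\}.$$

We have $1\le w\le k$ and $\bar\lambda_{C_2k}e^{-C_2w}\ge e^{-C_2}\lambda$. Moreover $kw\ge c_1\mathcal H(\lambda)$ for a constant $c_1\in(0,1]$. Apply Lemma 4.7 with $t=1/(c_1\mathcal H(\lambda))$, and then (8). $\square$

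**Proof of Corollary 3.1.** Take $K=[0,1]^d$, with $o$ its center. Then $1\le h\le\sqrt d$ and, for $t\le1/2$,

$$V(t)=\prod_l\{2(1-t)\delta_l+nt\}\asymp\prod_l(\delta_l+nt).$$

(i) Let $\lambda$ be the stated rate. Then $\mathcal H(\lambda)\asymp(\log n)^2$ and $V(1/\mathcal H(\lambda))\asymp1/\lambda$, so (12) gives the first claim.

By (6) and the Cauchy–Schwarz inequality, the risk of $\widehat Y(\mathcal I_n,1)$ given $X$ is at most

$$(1+\sigma^2)\,\langle X_{\mathbf j},(I+G(\mathcal I_n))^{-1}X_{\mathbf j}\rangle .$$

This quantity can only increase when $\mathcal I_n$ is replaced by a window. For any chain, it is therefore at most $(1+\sigma^2)\,\overline{\operatorname{err}}$, where $\overline{\operatorname{err}}$ is computed with $b=0$ and $\sigma=\mu=1$.

Take the chain of Lemma 4.5(i) with $t=1/(C_4\log^2n)$ and $C_4$ large. Lemma 4.3, with $S=\mathcal I_n$, $\lambda=n^{-d}$ and $z=2d\log n$, gives $\mathbb P(\mathcal E^c)\le n^{-2d}$. Lemma 4.4 and (5) then bound the risk by $C/V(t)+Cn^{-d}$, which has the stated order.

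(ii) Here $\mathcal H(t^\alpha)\asymp1/t$, and $t_n\to0$ uniformly in $\mathbf j$. Let $C_5$ be a large constant. If $t_n\ge C_5/n$, apply (12) with $\lambda=t_n^\alpha$.

If $t_n<C_5/n$, then (12) with $\lambda=(C_5/n)^\alpha$ gives the upper bound $Cn^{-\alpha}$. For the lower bound we may assume $j_1=n+1$. In Lemma 4.6, take

$$\psi(\theta)=\frac1{2n+1}\sum_{|l|\le n}\cos l\theta,\qquad \omega(\mathbf i)=\frac{2\pi(i_1-j_1)}{2n+1}.$$

Then $\psi\circ\omega$ equals $1$ at $\mathbf j$ and vanishes on $\mathcal I_n$, while $\int_0^{2\pi}\psi^2=2\pi/(2n+1)$. Hence $\mathcal R^*\ge c\bar\lambda_{4n+4}\ge cn^{-\alpha}$. $\square$

**Remark 4.1.** The lower bounds do not come from a lack of ergodicity. In Lemma 4.6, multiply the covariance at lag $\mathbf i$ by $\prod_l(1-|i_l|/R)_+$. The resulting Gaussian fields are finitely dependent, have the same $\Gamma$, and converge in law to $X$ as $R\to\infty$. The supremum of (9) over $u$ is a nonnegative continuous function of finitely many $X_{\mathbf i}$. By Fatou's lemma, the lower bounds of Theorem 3.3 and Corollary 3.1 also hold over the finitely dependent Gaussian fields, when no bound is imposed on their range.
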